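\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Spikes, Rolle, and Rayleigh]{Spikes, Rolle, and Rayleigh: An Elementary Proof\\ of Injectivity in Phase Retrieval for Sparse Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bodmann and Abouserie showed that a complex measure with $s$ atoms in $[0,\Lambda]$ is determined, up to a unimodular factor, by $O(s)$ intensities of Fourier samples and of their interferences. The samples sit at the vertices of a Ramanujan graph placed anywhere in $[-\Omega,\Omega]$, where $2\Omega\Lambda<1$. We give a short, self-contained proof that rests on Rolle's theorem and the Rayleigh quotient. It applies to every connected regular graph with normalized spectral gap $\lambda$ and $n\ge 4s+2s/\lambda$ vertices, which is a weaker requirement than the original one. The same counting argument gives a recovery algorithm of Prony type that needs no primality assumption.
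\end{abstract}

\maketitle

\section{Introduction}
In crystallography and optics, detectors record the intensity of a wave and lose its phase. Phase retrieval asks whether a signal can still be identified from such data. In finite dimensions, a number of generic measurements proportional to the dimension is enough \cite{BCE}. A model for point sources that is not tied to a grid is a measure
$$
 \mu=\sum_{j=1}^s c_j\delta_{t_j}
$$
with unknown complex weights and unknown real positions. Methods that pass through the autocorrelation of $\mu$, such as that of Beinert and Plonka \cite{BP}, use on the order of $s^2$ Fourier intensities.

Bodmann and Abouserie \cite{BA}, see also \cite{Ab}, reached a number that is linear in $s$ and suffices for every such measure. They adapted the design of Alexeev, Bandeira, Fickus and Mixon \cite{ABFM}, in which samples interfere along the edges of an expander graph. Relative phases travel along these edges but are blocked at the roots of the Fourier transform $\hat\mu$. The proof in \cite{BA} limits the number of roots by quoting a complex-analytic theorem of Tijdeman \cite{Tij}. It then limits their effect on the graph by passing from the spectral gap to the expansion constant, and from there, by a merging argument of Harsha and Barth \cite{HB}, to a component containing two thirds of the vertices. We know of no simpler proof in the literature.

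This note offers the following.
\begin{itemize}
\item {\bf An elementary proof of injectivity.}
We prove the main theorem of \cite{BA}, stated below as Theorem~\ref{thm:BA}, using only calculus and linear algebra. Two observations make this possible. First, the hypothesis $2\Omega\Lambda<1$ is just what is needed to count roots with Rolle's theorem, so Tijdeman's theorem can be dropped. Second, summing the Rayleigh inequality over all components that remain after deleting the roots bounds the largest component at once. This removes the expansion constant and the merging argument, and it lowers the required number of vertices.
\item {\bf Recovery without primality.}
In a variant of the oversampling algorithm of \cite{BA}, polynomial interpolation takes the place of the uncertainty principle for groups of prime order. This part is not needed for the main theorem.
\end{itemize}

The tools themselves are classical, and the contribution lies in their use for this problem. Counting roots by factoring a differential operator goes back to P\'olya \cite{Pol}. The claim about real functions in the proof of Lemma~\ref{lem:roots} is a special case of \cite[Theorem 9]{AKR}, which is proved there by the same method. Inequality \eqref{eq:cut} is the standard computation behind the easy half of the discrete Cheeger inequality \cite{AM}. The quantity bounded in Lemma~\ref{lem:graph} is the one that defines the integrity of a graph; see \cite{ABDN} for a related spectral estimate. Polarization and phase propagation are used as in \cite{ABFM,BA}.

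Section~\ref{sec:prelim} describes the signals and counts roots. Injectivity is proved in Section~\ref{sec:inject}, and the algorithm follows in Section~\ref{sec:algo}.

\section{Preliminaries}\label{sec:prelim}

We fix $\Lambda,\Omega>0$ with $2\Omega\Lambda<1$. For $s\in\mathbb N$, let $S_{[0,\Lambda],s}$ consist of the measures $\mu=\sum_{j=1}^s c_j\delta_{t_j}$ with $c\in\mathbb C^s$ and distinct $t_1,\dots,t_s\in[0,\Lambda]$. Coefficients are allowed to vanish. We write
$$
 \hat\mu(\omega)=\sum_{j=1}^s c_je^{-2\pi i\omega t_j}
 \qquad\text{and}\qquad
 [\mu]=\{\zeta\mu:\ \zeta\in\mathbb C,\ |\zeta|=1\}.
$$
As in \cite{BA}, a measurement \emph{determines} $[\mu]$ if every $\nu\in S_{[0,\Lambda],s}$ that produces the same data as $\mu$ lies in $[\mu]$. Some bound on the support size of $\nu$ is necessary, because any $n$ points are roots of the Fourier transform of a nonzero measure with at most $n+1$ atoms.

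\begin{lemma}\label{lem:roots}
If $\mu\in S_{[0,\Lambda],s}$ and $\hat\mu$ has at least $2s$ distinct roots in $I=[-\Omega,\Omega]$, then $\mu=0$.
\end{lemma}

\begin{proof}
Put $a_j=\pi(\Lambda-2t_j)$, so that $|a_j|\Omega\le\pi\Lambda\Omega<\pi/2$. The real and the imaginary part of
$e^{i\pi\Lambda\omega}\hat\mu(\omega)=\sum_j c_je^{ia_j\omega}$
both have the form
$$
 u=u_1+\dots+u_s,\qquad u_j \text{ real-valued},\quad u_j''=-a_j^2u_j .
$$
We claim that any such sum with at least $2s$ distinct roots in $I$ vanishes on $I$. We use induction on $s$, starting from the empty sum. For $s\ge1$, the function $g(\omega)=\cos(a_s\omega)$ is positive on $I$, and $W=u'g-ug'$ satisfies
$$
 \Bigl(\frac ug\Bigr)'=\frac{W}{g^2},\qquad
 \frac{W'}{g}=u''+a_s^2u=\sum_{j=1}^{s-1}(a_s^2-a_j^2)u_j .
$$
By Rolle's theorem, $W$ has at least $2s-1$ distinct roots in $I$, and $W'$ has at least $2s-2$. The induction hypothesis, applied to the last sum, gives $W'=0$ on $I$. Thus $W$ is constant and has a root, so $W=0$. In turn, $u/g$ is constant and has a root, so $u=0$ on $I$, as claimed.

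Hence $\hat\mu=0$ on $I$. Differentiating at the origin gives the Vandermonde system $\sum_j c_jt_j^k=0$, $0\le k<s$, and therefore $c=0$.
\end{proof}

\section{Main Results}

Let $\Gamma=(V,E)$ be a graph whose vertices are distinct real numbers $v_1,\dots,v_n$. The measurement of \cite{BA} assigns to a function $f:V\to\mathbb C$ the intensities
\begin{align*}
 \mathcal M_{0,\Gamma}(f)&=\bigl(|f(v_j)|^2\bigr)_{j=1}^n,\\
 \mathcal M_{1,\Gamma}(f)&=\bigl(|f(v_j)-f(v_k)|^2\bigr)_{\{v_j,v_k\}\in E,\ j<k},\\
 \mathcal M_{2,\Gamma}(f)&=\bigl(|f(v_j)-if(v_k)|^2\bigr)_{\{v_j,v_k\}\in E,\ j<k}.
\end{align*}
We denote the whole collection by $\mathcal M_\Gamma(f)$. If $\Gamma$ is $d$-regular, it has $n+2|E|=(d+1)n$ entries.

\subsection{Injectivity}\label{sec:inject}

For $a,b\in\mathbb C$, expanding the squares gives
\begin{equation}\label{eq:polar}
 2\operatorname{Re}(a\bar b)=|a|^2+|b|^2-|a-b|^2,\qquad
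 2\operatorname{Im}(a\bar b)=|a|^2+|b|^2-|a-ib|^2 .
\end{equation}
So $\mathcal M_\Gamma(f)$ provides the product $f(v)\overline{f(w)}$ for every edge $\{v,w\}$. This product carries no phase when $f$ vanishes at $v$ or $w$, so we need to know what is left of $\Gamma$ once the roots are deleted.

\begin{defn}
Let $\Gamma$ be a connected $d$-regular graph with at least two vertices and adjacency matrix $A$. Its \emph{normalized spectral gap} $\lambda$ is the least nonzero eigenvalue of $L=\mathrm{Id}-A/d$. For $d\ge3$, we follow \cite{BA} in calling $\Gamma$ a \emph{Ramanujan graph} if $\lambda\ge1-2\sqrt{d-1}/d$.
\end{defn}

We have $d\langle L\varphi,\varphi\rangle=\sum_{\{v,w\}\in E}|\varphi(v)-\varphi(w)|^2$, so $L$ is positive semidefinite and its kernel consists of the constants. The spectral theorem then yields the Rayleigh inequality
\begin{equation}\label{eq:rayleigh}
 d\lambda\sum_{v\in V}|\varphi(v)|^2\le\sum_{\{v,w\}\in E}|\varphi(v)-\varphi(w)|^2
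 \qquad\text{whenever }\sum_{v\in V}\varphi(v)=0 .
\end{equation}

\begin{lemma}\label{lem:graph}
Let $\Gamma=(V,E)$ be a connected $d$-regular graph with $n$ vertices and normalized spectral gap $\lambda$. If $Z\subsetneq V$ and $K$ is the vertex set of a largest component of the subgraph induced by $V\setminus Z$, then
$$
 |Z|+|K|\ge n-\frac{|Z|}{\lambda}.
$$
\end{lemma}

\begin{proof}
Every edge of $\Gamma$ that leaves a component $C$ of this subgraph ends in $Z$. Applying \eqref{eq:rayleigh} to $\varphi=\mathbf 1_C-|C|/n$ therefore gives
\begin{equation}\label{eq:cut}
 d\lambda\Bigl(|C|-\frac{|C|^2}{n}\Bigr)\le\#\{\text{edges between $C$ and $Z$}\}.
\end{equation}
Now sum over all components. Since $\sum_C|C|=n-|Z|$ and $\sum_C|C|^2\le n|K|$, and since at most $d|Z|$ edges meet $Z$, we obtain $d\lambda(n-|Z|-|K|)\le d|Z|$.
\end{proof}

The two lemmas give injectivity for any sufficiently large graph with a given spectral gap.

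\begin{thm}\label{thm:general}
Let $2\Omega\Lambda<1$ and $\mu\in S_{[0,\Lambda],s}$. If $\Gamma$ is a connected regular graph with normalized spectral gap $\lambda$ and
$$
 n\ge 4s+\frac{2s}{\lambda}
$$
vertices in $[-\Omega,\Omega]$, then $\mathcal M_\Gamma(\hat\mu)$ determines $[\mu]$.
\end{thm}

\begin{proof}
Let $\nu\in S_{[0,\Lambda],s}$ satisfy $\mathcal M_\Gamma(\hat\nu)=\mathcal M_\Gamma(\hat\mu)$. Then $|\hat\nu|=|\hat\mu|$ on $V$, so the two transforms have the same set $Z$ of roots in $V$. If $|Z|\ge2s$, then $\mu=\nu=0$ by Lemma~\ref{lem:roots}. Otherwise $Z\ne V$, and we take $K$ as in Lemma~\ref{lem:graph}.

On $K$, the quotient $\rho=\hat\nu/\hat\mu$ is unimodular. For adjacent $v,w\in K$, the identities \eqref{eq:polar} give $\rho(v)\overline{\rho(w)}=1$, that is, $\rho(v)=\rho(w)$. As $K$ is connected, $\rho$ equals a unimodular constant $\zeta$ there. The Fourier transform of $\nu-\zeta\mu\in S_{[0,\Lambda],2s}$ thus vanishes on $K$ as well as on $Z$, and
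$$
 |Z|+|K|\ge n-\frac{2s}{\lambda}\ge4s .
$$
Lemma~\ref{lem:roots}, with $2s$ in place of $s$, shows that $\nu=\zeta\mu$.
\end{proof}

The main theorem of \cite{BA} is a special case.

\begin{thm}[Bodmann and Abouserie]\label{thm:BA}
Let $2\Omega\Lambda<1$, $\mu\in S_{[0,\Lambda],s}$ and $d\ge3$. If $\Gamma$ is a $d$-regular Ramanujan graph with
\begin{equation}\label{eq:BA}
 n>\frac{6d\bigl(1+6/\ln(s/(\Lambda\Omega))\bigr)s}{d-2\sqrt{d-1}}
\end{equation}
vertices in $[-\Omega,\Omega]$, then the $(d+1)n$ intensities $\mathcal M_\Gamma(\hat\mu)$ determine $[\mu]$.
\end{thm}

\begin{proof}
Put $\gamma=1-2\sqrt{d-1}/d$, so $0<\gamma<1$ and $\lambda\ge\gamma$. The logarithm in \eqref{eq:BA} is positive because $s/(\Lambda\Omega)>2$. Hence $n>6s/\gamma\ge4s+2s/\lambda$, and Theorem~\ref{thm:general} applies.
\end{proof}

For Ramanujan graphs of degree $5$, for example, \eqref{eq:BA} asks for more than $30s$ vertices, while $14s$ suffice in Theorem~\ref{thm:general}.

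\begin{rem}
Quoting a sharper root count improves the constants further. For arbitrary $\Lambda,\Omega>0$, let $b=\lfloor2\Omega\Lambda\rfloor$. By \cite[Part Three, Problem 206.2]{PS}, the Fourier transform of a nonzero $\mu\in S_{[0,\Lambda],s}$ has at most $s-1+b$ roots in $[-\Omega,\Omega]$. With this bound in place of Lemma~\ref{lem:roots}, the proof of Theorem~\ref{thm:general} works whenever
$$
 n\ge2s+b+\frac{s-1+b}{\lambda}.
$$
This also covers the wider range $\Omega\Lambda<s$ considered in \cite{Ab}. Indeed, in that range \eqref{eq:BA} and the inequality $\ln x\le x$ give $n>(6s+18b)/\gamma$.
\end{rem}

\subsection{Recovery algorithms}\label{sec:algo}

The Prony method needs consecutive equispaced samples of $\hat\mu$, and the set $Z\cup K$ need not contain enough of them. The remedy proposed in \cite{BA} is to measure a trigonometric polynomial that has these samples as its coefficients. We use this idea with only $2s$ coefficients, setting
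$$
 h=\frac{\Omega}{2s},\qquad \tilde\mu(t)=\sum_{k=1}^{2s}\hat\mu(kh)\,e^{i\pi kt/\Lambda}.
$$
Since $e^{-i\pi t/\Lambda}\tilde\mu(t)$ is a polynomial of degree less than $2s$ in $e^{i\pi t/\Lambda}$, interpolation recovers the coefficients from the values of $\tilde\mu$ at any $2s$ distinct points of $[0,2\Lambda)$.

\begin{prop}
Let $2\Omega\Lambda<1$ and $\mu\in S_{[0,\Lambda],s}$. Let $\Gamma$ be a connected regular graph with normalized spectral gap $\lambda$ and $n\ge2s+2s/\lambda$ vertices in $[0,2\Lambda)$. Then $[\mu]$ can be computed from $\mathcal M_\Gamma(\tilde\mu)$ by propagating phases, solving linear systems and factoring one polynomial.
\end{prop}

\begin{proof}
Omitting zero coefficients, write $\mu=\sum_{j=1}^rc_j\delta_{t_j}$ with $0\le r\le s$, and let $z_j=e^{-2\pi iht_j}$. Because $h\Lambda<1$, the $z_j$ are distinct and determine the $t_j$. We first compute the numbers
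$$
 y_k=\zeta\hat\mu(kh)=\sum_{j=1}^r\zeta c_jz_j^k,\qquad 1\le k\le2s,
$$
for some unknown unimodular $\zeta$.

The set $Z$ of roots of $\tilde\mu$ in $V$ can be read from $\mathcal M_{0,\Gamma}(\tilde\mu)$. If $|Z|\ge2s$, then all $y_k$ vanish. Otherwise, take $K$ as in Lemma~\ref{lem:graph}, pick $v_*\in K$, and let $\zeta$ be such that $f=\zeta\tilde\mu$ has the known value $f(v_*)=|\tilde\mu(v_*)|$. If $f(v)$ is known at some $v\in K$ and $w$ is adjacent to $v$, then \eqref{eq:polar} gives $f(w)\overline{f(v)}$ and hence $f(w)$. In this way we find $f$ on all of $K$. We also know that $f=0$ on $Z$. Since $|Z|+|K|\ge n-2s/\lambda\ge2s$, interpolation yields $y_1,\dots,y_{2s}$.

The rest is the classical Prony method. For a polynomial $q(z)=\sum_{l=0}^sq_lz^l$,
$$
 \sum_{l=0}^sq_ly_{k+l}=\sum_{j=1}^r\zeta c_jq(z_j)z_j^k,\qquad1\le k\le s .
$$
The $s\times r$ Vandermonde matrix $(z_j^k)$ has rank $r$, so these $s$ expressions vanish exactly when $q(z_j)=0$ for all $j$. The monic solution of least degree of this homogeneous linear system is therefore $\prod_{j=1}^r(z-z_j)$. Its roots give the $t_j$, and the equations for $y_1,\dots,y_r$ then give the weights $\zeta c_j$.
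\end{proof}

\end{document}
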